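\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\avg}[1]{\bigl\langle #1\bigr\rangle}

\begin{document}

\title{A Short Proof of a Corrected Stability Theorem for Random Access with Energy Harvesting Sensors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the random access algorithm of Calvo-Fullana, Ant\'on-Haro, Matamoros and Ribeiro for control loops with energy harvesting sensors. Their stability theorem asserts that every packet reception rate exceeds its target, given strict feasibility and an upper bound on the optimal multipliers. We show that this is false as stated, and we give a short proof of a corrected version. Under the same two hypotheses, with the logarithms in the algorithm kept finite and its other parameters fixed, each rate is almost surely at least its target minus an error that vanishes with the step size. The strict inequality is recovered by taking a small step size and tuning the algorithm to slightly larger targets. We allow stationary ergodic energy arrivals of finite variance, bounded delays, and bounded runs of skipped updates decided before the channel is seen. The loops are stable in an almost sure sense, although mean square stability can fail.
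\end{abstract}

\begin{IEEEkeywords}
Energy harvesting, networked control systems, random access, stochastic dual methods.
\end{IEEEkeywords}

\section{Introduction}

A feedback loop closed over a wireless link needs its packets to arrive often enough. This is harder to guarantee when several sensors contend for one medium, and harder still when they run on harvested energy.

Gatsis, Ribeiro and Pappas \cite{gatsis} reduced the control requirement of loop $i$ to a target reception probability $p_i$ and designed random access policies by duality. Stability with feedback from energy harvesting sensors was studied in \cite{watkins}. Calvo-Fullana, Ant\'on-Haro, Matamoros and Ribeiro \cite{source} combined the two settings in an online dual method with a fixed step size $\epsilon$ and capped multipliers. Let $r_i[t]$ be the reception probability that their method produces in slot $t$. Their main result \cite[Theorem 9]{source} asserts that
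\begin{align}
\lim_{T\to\infty}\frac1T\sum_{t<T}r_i[t]>p_i
\label{eq:claim}
\end{align}
whenever the design problem is strictly feasible and the caps bound the optimal multipliers. The argument passes through a distance recursion for a smooth, strongly concave dual function, a stopped supermartingale, a feasibility proof by contradiction, and a comparison of two Lagrangians.

We do not prove that statement as printed, because it is false. The last step of its proof equates the time average of certain slack variables with their optimal value, zero. With a fixed step size, however, the slack can be used in a positive fraction of the slots. In fact, bursty energy arrivals can push the reception rate arbitrarily close to zero without affecting either hypothesis. There are also fixed systems in which \eqref{eq:claim} fails for every small $\epsilon$.

We prove instead that, under the same two hypotheses, the rate is almost surely at least $p_i-\delta(\epsilon)$, where $\delta(\epsilon)\to0$. For independent arrivals and no skipped updates, $\delta(\epsilon)=O(\sqrt\epsilon)$. Tuning the algorithm to slightly larger targets then gives \eqref{eq:claim}, with a lower limit, for all small $\epsilon$. We assume that the arrivals are stationary and ergodic with finite variance, and that the asynchrony is bounded and decided before the current channel is seen. We also place a floor under the arguments of the logarithms, and hold the other parameters fixed as $\epsilon\to0$. The slack of order $1/\epsilon$ recommended in \cite{source} is covered only when no update is skipped and the caps exceed twice the optimal multipliers. So large a slack turns out to be unnecessary for energy causality.

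The proof compares the algorithm with the optimal stationary policy on the same channel realizations. In each slot, the squared difference of their decisions is bounded by the scaled decrease of the squared distance to an optimal multiplier, plus terms with a small time average. Summing over slots gives the theorem. Strong concavity, stopping times and the second Lagrangian are not needed, and the dual function appears only when updates are skipped.

The tools are known. Stochastic dual methods with a fixed step are analyzed in \cite{ribeiro}, and with delays in \cite{bedi}. The distance to an optimal multiplier is a classical potential, used for networks in \cite{huang}. Strong convexity is used to control primal solutions in \cite{yu}, and time shifts are used to handle ergodic noise in \cite{duchi}. For skipped updates we borrow the Moreau envelope potential of Davis and Drusvyatskiy \cite{davis}. Our first counterexample rests on the familiar fact that a finite battery truncates large arrivals \cite{shaviv}.

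Sections \ref{sec:model}--\ref{sec:alg} describe the model, the design problem and the algorithm. Section \ref{sec:stab} proves the corrected theorem, Section \ref{sec:counter} gives the counterexamples, and Section \ref{sec:concl} concludes.

\section{System Model}
\label{sec:model}

We use the model of \cite{source}. Throughout, $\F_t$ is the history before slot $t$, $[\cdot]_a^b$ is the projection onto $[a,b]$, and
\begin{align*}
\avg{u[t]}=\limsup_{T\to\infty}\frac1T\sum_{t<T}u[t].
\end{align*}
This upper time average is subadditive. Statements about random sequences hold almost surely.

\subsection{Control Model}

There are $M$ plants. If the packet of sensor $i$ is received in slot $t$, then $x_i[t+1]=A_{c,i}x_i[t]+w_i[t]$. Otherwise $A_{o,i}$ replaces $A_{c,i}$. The noise $w_i[t]$ is centered Gaussian with covariance $C_i$, independent of $\F_t$ and of the reception.

\subsection{Communication Model}

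Sensor $i$ observes a channel state $h_i[t]$, which determines a decoding probability $q_i[t]=q(h_i[t])\in[0,1]$. The states $h_1[t],\dots,h_M[t]$ are independent of each other and of $\F_t$, and their laws do not depend on $t$. The sensor transmits with probability $z_i[t]$. With collision parameter $q_c\in[0,1]$, its packet is received with conditional probability
\begin{align}
r_i[t]=q_i[t]z_i[t]\prod_{j\ne i}\bigl(1-q_cz_j[t]\bigr).
\label{eq:r}
\end{align}

\subsection{Control Performance}

Each plant has a Lyapunov function $V_i(x)=x^TP_ix$ with $P_i\succ0$, and a desired rate $\rho_i\in(0,1)$. As in \cite{gatsis}, the target $p_i\in(0,1)$ is chosen so that, for all $\theta\in[p_i,1]$,
\begin{align}
\theta A_{c,i}^TP_iA_{c,i}+(1-\theta)A_{o,i}^TP_iA_{o,i}\preceq\rho_iP_i.
\label{eq:lmi}
\end{align}

\section{Random Access Communication}
\label{sec:problem}

Sensor $i$ harvests $e_i[t]\ge0$ units of energy in slot $t$, and its battery obeys $b_i[t+1]=[b_i[t]-z_i[t]+e_i[t]]_0^{b_i^{\max}}$. The vector process $e[t]$ is stationary and ergodic, with mean $\bar e$ and finite variance. We call the arrivals \emph{independent} if, in addition, $e[t]$ is independent of $\F_t$.

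Let $s=(s_{ij})$ be auxiliary variables in $[0,1]$. We collect the constraints in a vector $F_t(z,s)$ and label each component by its multiplier:
\begin{align*}
\phi_i&:\quad \log p_i-\log s_{ii}-\textstyle\sum_{j\ne i}\log(1-s_{ij}),\\
\nu_{ii}&:\quad s_{ii}-q_i[t]z_i,\\
\nu_{ij}&:\quad q_cz_j-s_{ij}\qquad(j\ne i),\\
\beta_i&:\quad z_i-e_i[t].
\end{align*}
The design problem \cite[(17)]{source} is
\begin{align}
\text{minimize }\ \E\|z\|^2\quad\text{subject to }\ \E F_t(z,s)\le0,
\label{eq:P}
\end{align}
over policies $z_i=z_i(h_i[t])\in[0,1]$ and constants $s$.

\begin{assumption}
\label{as:slater}
For some $\xi>0$ and some $(z,s)$, every component of $\E F_t(z,s)$ is less than $-\xi$.
\end{assumption}

Problem \eqref{eq:P} is convex, and it has a solution $(z^\star,s^\star)$ by weak compactness in $L^2$. Under Assumption \ref{as:slater}, the Lagrange duality theorem \cite[Sec.~8.6]{luenberger} provides an optimal multiplier $\lambda^\star=(\phi^\star,\nu^\star,\beta^\star)\ge0$. For any such multiplier, $(z^\star,s^\star)$ minimizes $\E[\|z\|^2+\lambda^{\star T}F_t(z,s)]$, and $\lambda^{\star T}\E F_t(z^\star,s^\star)=0$. We fix one.

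\section{Random Access Algorithm}
\label{sec:alg}

Fix $0<\sigma<\min_ip_i$ and restrict $s$ to the box in which $s_{ii}\ge\sigma$ and $1-s_{ij}\ge\sigma$ for $j\ne i$. No feasible point is lost, since the first constraint forces these quantities to be at least $p_i$. For $\lambda=(\phi,\nu,\beta)\ge0$, write
\begin{align}
\lambda^TF_t(z,s)&=-c_t(\lambda)^Tz+\ell(\lambda,s)-\beta^Te[t],\label{eq:split}\\
c_{t,i}(\lambda)&=\nu_{ii}q_i[t]-q_c\textstyle\sum_{j\ne i}\nu_{ji}-\beta_i,\nonumber
\end{align}
where $\ell$ collects the remaining terms. Then $\|z\|^2+\lambda^TF_t(z,s)$ is minimized by
\begin{gather*}
Z_{t,i}(\lambda)=\bigl[c_{t,i}(\lambda)/2\bigr]_0^1,\\
S_{ii}(\lambda)=[\phi_i/\nu_{ii}]_\sigma^1,\qquad S_{ij}(\lambda)=1-[\phi_i/\nu_{ij}]_\sigma^1,
\end{gather*}
where a quotient with zero denominator is read as $1$. Put
\begin{align*}
G_t(\lambda)=F_t\bigl(Z_t(\lambda),S(\lambda)\bigr),\qquad G(\lambda)=\E G_t(\lambda).
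\end{align*}

At $\lambda^\star$ these formulas return the optimum. Indeed, $z^\star=Z_t(\lambda^\star)$ by strict convexity, so $p_i\le\E q_iz_i^\star\le\nu_{ii}^\star/2$. Also, $s_{ii}^\star\ge p_i$ minimizes $\nu_{ii}^\star s-\phi_i^\star\log s$ on $(0,1]$. Hence
\begin{align}
\nu_{ii}^\star\ge2p_i,\qquad \phi_i^\star\ge p_i\nu_{ii}^\star\ge2p_i^2.
\label{eq:positive}
\end{align}
The minimizer in $s$ is therefore unique, so $s^\star=S(\lambda^\star)$. Feasibility and complementary slackness now give
\begin{align}
(\lambda-\lambda^\star)^TG(\lambda^\star)\le0\qquad\text{for all }\lambda\ge0.
\label{eq:kkt}
\end{align}

The algorithm has a step size $0<\epsilon\le1$, caps $\bar\nu_{ij}\ge0$ and slack sizes $\bar y_{ij}\ge1$. It starts from $\phi[0]=0$, $\nu[0]=0$ and $\beta_i[0]=\epsilon(b_i^{\max}-b_i[0])$. In slot $t$, sensor $i$ sets $z_i[t]=Z_{t,i}(\lambda[t])$, except that it may use earlier values of the variables $\nu$. With $F[t]=F_t(z[t],S(\lambda[t]))$, each coordinate is updated by
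\begin{align}
\lambda_k[t+1]=\bigl[\lambda_k[t]+\epsilon\chi_k[t]\bigl(F_k[t]-y_k[t]\bigr)\bigr]^+.
\label{eq:update}
\end{align}
The slack $y_k[t]$ equals $\bar y_{ij}$ if $k$ is the coordinate $\nu_{ij}$ and $\nu_{ij}[t]>\bar\nu_{ij}$. It is zero otherwise. The flag $\chi_k[t]\in\{0,1\}$ vanishes when an update is skipped, which can happen only in the coordinates $\nu$ \cite[(36)]{source}.

This is Algorithm 1 of \cite{source} with the floor $\sigma$ added. Without the floor, the update contains $\log0$ whenever $\phi_i=0<\nu_{ii}$. The floor and the finite variance of $e[t]$ replace the bound on the subgradients assumed in \cite{source}, and a similar projection appears in \cite{gatsis}. Where the printed formulas of \cite{source} disagree with their derivation, we follow the derivation. In the numbering of that paper, the factor $1/2$ in (22) belongs inside the projection by (21), the index in (29) is $z_j$ by (19), and Step 3 is a minimization by (26).

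Below, $O(\cdot)$ refers to $\epsilon\to0$. Its constants are deterministic and do not depend on $t$, $\epsilon$ or the batteries.

\subsection{Energy Causality}

The next result adapts \cite[Propositions 2 and 3]{source}, which require $\bar y_{ij}\ge\bar\nu_{ij}/\epsilon+2$. The weaker condition $\bar y_{ij}\ge1$ is enough.

\begin{proposition}
\label{prop:bounded}
Let Assumption \ref{as:slater} hold and put $N_{ij}=\bar\nu_{ij}+\epsilon$. Then $\lambda[t]$ is bounded by a deterministic constant, and $\nu_{ij}[t]\le N_{ij}$. For all large $t$,
\begin{align}
\beta_i[t]+\epsilon z_i[t]\le N_{ii},\qquad \lambda[t]=O(1).
\label{eq:beta}
\end{align}
If $b_i^{\max}\ge N_{ii}/\epsilon$, then $z_i[t]\le b_i[t]$ in every slot.
\end{proposition}
\begin{proof}
The $\nu$ components of $F[t]$ lie in $[-1,1]$. Thus $\nu_{ij}$ rises by at most $\epsilon$ per slot, and not at all when it exceeds $\bar\nu_{ij}$. Likewise, $\phi_i$ rises by at most $M\log(1/\sigma)$, and not at all when $\phi_i\ge\max_jN_{ij}$, since its component of $F[t]$ is then $\log p_i$.

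Next, $z_i[t]\le\frac12[N_{ii}-\beta_i[t]]^+$. Above $N_{ii}$, the update is therefore $\beta_i[t+1]=[\beta_i[t]-\epsilon e_i[t]]^+$. Assumption \ref{as:slater} gives $\bar e_i>0$, so $\beta_i$ enters $[0,N_{ii}]$, and from then on \eqref{eq:beta} holds by induction.

Finally, let $\epsilon b_i^{\max}\ge N_{ii}$. The identity $\beta_i[t]=\epsilon(b_i^{\max}-b_i[t])$ gives $z_i[t]\le\epsilon b_i[t]/2\le b_i[t]$, which in turn preserves the identity in the next slot.
\end{proof}

\subsection{Asynchronous Operation}

Like \cite{source}, we use the partially asynchronous model of \cite{bertsekas}.

\begin{assumption}
\label{as:async}
For some integer $B\ge1$, the values of $\nu$ used by the sensors are at most $B$ slots old, and every coordinate is updated at least once in any $B$ consecutive slots. The ages and flags for slot $t$ are $\F_t$-measurable.
\end{assumption}

The measurability condition is not stated in \cite{source}. It excludes skipping according to the current channel, which could bias the updates that remain.

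The effect of the delays is measured by $\Delta[t]=\|z[t]-Z_t(\lambda[t])\|$. Each $\nu_{ij}$ starts at zero, stays nonnegative and rises by at most $\epsilon$ per slot. Its total variation up to time $T$ is thus at most $2\epsilon T$, whatever $\bar y_{ij}$ is. Since $\Delta[t]$ is at most the sum of the variations of all the $\nu_{ij}$ over the last $B$ slots,
\begin{align}
\avg{\Delta[t]}\le2M^2B\epsilon.
\label{eq:delay}
\end{align}

\section{Stability Analysis}
\label{sec:stab}

In this section Assumptions \ref{as:slater} and \ref{as:async} hold, and $\bar\nu_{ij}\ge\nu_{ij}^\star$. We use Birkhoff's ergodic theorem and the martingale strong law, which says that martingale differences with uniformly bounded second moments have time average zero \cite[Theorem 2.18]{hall}.

We begin by expanding a squared distance.

\begin{lemma}
\label{lem:step}
Let $\mu[t]\ge0$ have $\nu$ components at most $\bar\nu_{ij}$, and let $\mu[t]=O(1)$ for large $t$. Then
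\begin{multline}
\sum_k\chi_k[t]\bigl(\mu_k[t]-\lambda_k[t]\bigr)G_{t,k}(\lambda[t])\\
\le\frac{\|\lambda[t]-\mu[t]\|^2-\|\lambda[t+1]-\mu[t]\|^2}{2\epsilon}+\eta[t],
\label{eq:step}
\end{multline}
where $\avg{\eta[t]}=O(\epsilon)$. If the $\nu$ components of $\mu[t]$ are at most $(\bar\nu_{ij}-\epsilon)/2$, the bound is uniform in $\bar y$.
\end{lemma}
\begin{proof}
Omit the index $t$. The projection in \eqref{eq:update} is nonexpansive and $y_k(\lambda_k-\mu_k)\ge0$, so
\begin{multline*}
(\lambda_k[t+1]-\mu_k)^2\le(\lambda_k-\mu_k)^2\\
+2\epsilon\chi_k(\lambda_k-\mu_k)F_k+2\epsilon^2(F_k^2+y_k^2).
\end{multline*}
Sum over $k$ and use $F[t]=G_t(\lambda[t])+O(\Delta[t])$. For large $t$ this gives \eqref{eq:step} with
\begin{align*}
\eta[t]=\epsilon\bigl(\|F[t]\|^2+\|y[t]\|^2\bigr)+O(\Delta[t]).
\end{align*}
Its average is $O(\epsilon)$, by \eqref{eq:delay} and the finite variance of $e[t]$.

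In the second case, suppose $\chi_ky_k>0$. Then $v=\lambda_k+\epsilon F_k\ge2\mu_k$ and $\lambda_k[t+1]\in[0,v]$. Hence $|\lambda_k[t+1]-\mu_k|\le v-\mu_k$, and the term $y_k^2$ can be dropped.
\end{proof}

The second lemma relates the left side of \eqref{eq:step} to the scheduling decisions.

\begin{lemma}
\label{lem:mono}
For all $\lambda,\mu\ge0$,
\begin{align*}
2\|Z_t(\lambda)-Z_t(\mu)\|^2\le(\mu-\lambda)^T\bigl(G_t(\lambda)-G_t(\mu)\bigr).
\end{align*}
\end{lemma}
\begin{proof}
By \eqref{eq:split}, the right side equals
\begin{align*}
&\bigl(c_t(\lambda)-c_t(\mu)\bigr)^T\bigl(Z_t(\lambda)-Z_t(\mu)\bigr)\\
&\quad+\bigl[\ell(\lambda,S(\mu))-\ell(\lambda,S(\lambda))\bigr]\\
&\quad+\bigl[\ell(\mu,S(\lambda))-\ell(\mu,S(\mu))\bigr].
\end{align*}
Both brackets are nonnegative, because $S$ minimizes $\ell$. The first term is at least $2\|Z_t(\lambda)-Z_t(\mu)\|^2$, because $c\mapsto[c/2]_0^1$ is nondecreasing and $\frac12$-Lipschitz.
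\end{proof}

The third lemma averages out the noise. For independent arrivals put $\omega=\epsilon$. Otherwise put
\begin{align*}
\omega=\inf_{n\ge1}\Bigl\{\epsilon n+\E\Bigl\|\frac1n\sum_{l<n}e[l]-\bar e\Bigr\|\Bigr\}.
\end{align*}
Then $\omega\ge\epsilon$, and $\omega\to0$ as $\epsilon\to0$ by the ergodic theorem in $L^1$.

\begin{lemma}
\label{lem:avg}
Let $\mu[t]\ge0$ and $u[t]$ be $\F_t$-measurable. Suppose that $u[t]$ is bounded by a deterministic constant, that $u[t]=O(1)$ for large $t$, and that its $\beta$ components satisfy $\avg{(u_k[t+1]-u_k[t])^2}=O(\epsilon^2)$. Then
\begin{align*}
\avg{u[t]^T\bigl(G_t(\mu[t])-G(\mu[t])\bigr)}\le O(\omega).
\end{align*}
\end{lemma}
\begin{proof}
The channels contribute bounded martingale differences, which average to zero. What remains is one term $a[t]v[t]$ for each $i$, where $v[t]=\bar e_i-e_i[t]$ and $a[t]$ is the $\beta_i$ component of $u[t]$. For independent arrivals this is also a martingale difference, and we are done.

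In general, fix $n$. A shift of the time index does not change the average, since $v[t]/t\to0$. Therefore
\begin{align*}
\avg{a[t]v[t]}&=\Bigl\langle\frac1n\sum_{l<n}a[t+l]v[t+l]\Bigr\rangle\\
&\le\Bigl\langle a[t]\,\frac1n\sum_{l<n}v[t+l]\Bigr\rangle+O(\epsilon n),
\end{align*}
by Cauchy--Schwarz and $\avg{(a[t+l]-a[t])^2}=O(\epsilon^2l^2)$. By the ergodic theorem, the first term is at most $O(\E|\frac1n\sum_{l<n}v[l]|)$. Take the infimum over $n$.
\end{proof}

The lemma applies to $u[t]=\pm(\lambda[t]-\lambda^\star)$, because $\beta_i$ moves by at most $\epsilon(1+e_i[t])$ in slot $t$. The quantity that we need to control is
\begin{align*}
\Gamma=\avg{(\lambda^\star-\lambda[t])^TG_t(\lambda[t])}.
\end{align*}
If no update is skipped, take $\mu[t]=\lambda^\star$ in Lemma \ref{lem:step}. The distances telescope, and
\begin{align}
\Gamma\le O(\epsilon).
\label{eq:gap}
\end{align}
A reader interested only in that case can go directly to Theorem \ref{thm:main}. Skipped updates weight the coordinates unequally, and we handle them by letting $\mu[t]$ move, as in \cite{davis}.

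\begin{proposition}[Skipped Updates]
\label{prop:skip}
For fixed $\bar y$, we have $\Gamma\le O(\sqrt\omega)$.
\end{proposition}
\begin{proof}
We first keep $\phi$ away from zero. Let $\epsilon$ be small, and note that $\phi$ and $\nu$ move by $O(\epsilon)$ per slot. While $\nu_{ii}<\sigma$, its slack vanishes by \eqref{eq:positive}, and its component of $F[t]$ is at least $\sigma-\sigma/2-O(\epsilon)\ge\sigma/4$. So eventually $\nu_{ii}\ge\sigma/2$ in every slot. After that, while $\phi_i<\sigma^2/2$ we have $S_{ii}=\sigma$, and $\phi_i$ rises by at least $\epsilon\log(p_i/\sigma)$. Thus $\lambda[t]$ eventually stays in
\begin{align*}
D=\{\lambda\ge0:\phi_i\ge\sigma^2/4\text{ for all }i\}.
\end{align*}
The formulas for $Z_t$ and $S$ show that $G$ is bounded and $L$-Lipschitz on $D$, for some $L>0$ independent of $\epsilon$. Being a continuous supergradient, $G$ is the gradient on $D$ of the concave function $g(\lambda)=\E\min_{z,s}\{\|z\|^2+\lambda^TF_t(z,s)\}$.

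Let $\Lambda$ be the box of points of $D$ with $\nu_{ij}\le\bar\nu_{ij}$ for all $i,j$. It contains $\lambda^\star$ by \eqref{eq:positive}, and $\lambda[t]$ is eventually within $O(\epsilon)$ of it. With $\tau=1/(2BL)$, define
\begin{align*}
W(\lambda)=\min_{\mu\in\Lambda}\bigl\{\|\lambda-\mu\|^2-2\tau g(\mu)\bigr\}.
\end{align*}
Let $\mu[t]$ be the minimizer at $\lambda[t]$, and put $d[t]=\mu[t]-\lambda[t]$. Proximal maps are nonexpansive, so
\begin{align}
\avg{\|d[t+1]-d[t]\|^2}=O(\epsilon^2).
\label{eq:slow}
\end{align}
From now on $t$ is large and is omitted. Optimality over a box means that
\begin{align}
\bigl(\tau G_k(\mu)-d_k\bigr)(a_k-\mu_k)\le0\quad\text{for all }a\in\Lambda\text{ and all }k.
\label{eq:vi}
\end{align}
Equivalently, $\mu$ is the projection of $\lambda+\tau G(\mu)$ onto $\Lambda$, so $d$ and $\mu$ are $O(1)$. Taking for $a$ the projection of $\lambda$ gives $d_k^2\le\tau d_kG_k(\mu)+O(\epsilon)$, and hence
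\begin{align}
\sum_k\chi_kd_k^2\le\tau\sum_k\chi_kd_kG_k(\lambda)+\tau L\|d\|^2+O(\epsilon).
\label{eq:d}
\end{align}

Since $\mu[t]$ is a candidate in the minimum that defines $W(\lambda[t+1])$, the numerator in \eqref{eq:step} is at most $W(\lambda[t])-W(\lambda[t+1])$. This telescopes. Lemma \ref{lem:step}, followed by Lemma \ref{lem:avg} with $u_k=-\chi_kd_k$, then gives $\avg{\sum_k\chi_kd_kG_k(\lambda)}\le O(\omega)$.

Each coordinate is updated in every window of $B$ slots, so \eqref{eq:slow} and \eqref{eq:d} yield
\begin{align*}
\avg{\|d\|^2}\le B\avg{\textstyle\sum_k\chi_kd_k^2}+O(\epsilon)\le\tfrac12\avg{\|d\|^2}+O(\omega).
\end{align*}
Thus $\avg{\|d\|}=O(\sqrt\omega)$. Finally, \eqref{eq:vi} with $a=\lambda^\star$ gives
\begin{align*}
(\lambda^\star-\lambda)^TG(\lambda)=(\lambda^\star-\mu)^TG(\mu)+O(\|d\|)\le O(\|d\|).
\end{align*}
Average over time, and use Lemma \ref{lem:avg} to replace $G$ by $G_t$.
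\end{proof}

We can now prove the main result. Let $r_i^\star[t]$ be given by \eqref{eq:r} with the optimal decisions $Z_t(\lambda^\star)$ in place of $z[t]$.

\begin{theorem}[Stability]
\label{thm:main}
Consider the model and algorithm of Sections \ref{sec:model}--\ref{sec:alg} under Assumptions \ref{as:slater} and \ref{as:async}. Fix $\bar\nu_{ij}\ge\nu_{ij}^\star$ and $\bar y_{ij}\ge1$. There is a deterministic $\delta(\epsilon)=O(\omega^{1/4})$, tending to zero with $\epsilon$, such that almost surely, for every $i$, we have $\avg{|r_i[t]-r_i^\star[t]|}\le\delta(\epsilon)$ and
\begin{align}
\liminf_{T\to\infty}\frac1T\sum_{t<T}r_i[t]\ge p_i-\delta(\epsilon).
\label{eq:main}
\end{align}
Moreover:
\begin{enumerate}
\item If no update is skipped, then $\delta(\epsilon)=O(\sqrt\omega)$. If also $\bar\nu_{ij}>2\nu_{ij}^\star$ for all $i,j$, this holds uniformly over $\bar y_{ij}\ge1$.
\item If the algorithm is run with targets $p_i'>p_i$ for which the hypotheses hold, then for all sufficiently small $\epsilon$, almost surely,
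\begin{align*}
\liminf_{T\to\infty}\frac1T\sum_{t<T}q_i[t]z_i[t]\prod_{j\ne i}\bigl(1-q_cz_j[t]\bigr)>p_i.
\end{align*}
\end{enumerate}
\end{theorem}
\begin{proof}
Lemma \ref{lem:mono} and \eqref{eq:kkt} give
\begin{multline*}
2\|Z_t(\lambda[t])-Z_t(\lambda^\star)\|^2\le(\lambda^\star-\lambda[t])^TG_t(\lambda[t])\\
+(\lambda[t]-\lambda^\star)^T\bigl(G_t(\lambda^\star)-G(\lambda^\star)\bigr).
\end{multline*}
By Lemma \ref{lem:avg}, the right side has upper average at most $\Gamma+O(\omega)$. This is at most $O(\omega)$ without skipped updates, by \eqref{eq:gap}, and $O(\sqrt\omega)$ in general, by Proposition \ref{prop:skip}. All factors in \eqref{eq:r} lie in $[0,1]$, so
\begin{align*}
|r_i[t]-r_i^\star[t]|\le\sqrt M\bigl(\Delta[t]+\|Z_t(\lambda[t])-Z_t(\lambda^\star)\|\bigr).
\end{align*}
Cauchy--Schwarz and \eqref{eq:delay} now give the stated bounds on $\avg{|r_i[t]-r_i^\star[t]|}$.

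The variables $r_i^\star[t]$ are i.i.d. Since the channels are independent across sensors,
\begin{align*}
\E r_i^\star[t]\ge s_{ii}^\star\prod_{j\ne i}(1-s_{ij}^\star)\ge p_i.
\end{align*}
The law of large numbers yields \eqref{eq:main}. Without skipped updates, $\bar y$ enters the constants only through Lemma \ref{lem:step}, whose last assertion gives the uniformity in 1). For 2), apply \eqref{eq:main} to $p'$ and take $\delta(\epsilon)<\min_i(p_i'-p_i)$.
\end{proof}

Suitable larger targets always exist. Assumption \ref{as:slater} holds for $p_i'=p_i\exp(\xi/2)$ with $\xi/2$ in place of $\xi$. Evaluating the Lagrangian of that problem at the strictly feasible point shows that its multipliers satisfy $0\le M-(\xi/2)\|\lambda^\star\|_1$. One may therefore take $\bar\nu_{ij}=2M/\xi$ and $\bar y_{ij}=1$.

It remains to pass from packets to plants. The receptions are not i.i.d., so \cite[Proposition 1]{source} does not apply. The slotwise comparison in Theorem \ref{thm:main} serves instead, and it needs no margin.

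\begin{corollary}
\label{cor:control}
Assume the hypotheses of Theorem \ref{thm:main}. Write $V[t]=V_i(x_i[t])$, and let $K$ satisfy $A_{o,i}^TP_iA_{o,i}\preceq KP_i$. Without plant noise, almost surely,
\begin{align*}
\limsup_{t\to\infty}V[t]^{1/t}\le\rho_i+K\delta(\epsilon),
\end{align*}
so the state decays exponentially for small $\epsilon$. With noise, for every $R>0$, almost surely,
\begin{align*}
\Bigl\langle\frac{V[t]}{1+V[t]/R}\Bigr\rangle\le\frac{\tr(P_iC_i)+KR\,\delta(\epsilon)}{1-\rho_i}.
\end{align*}
\end{corollary}
\begin{proof}
Put $\kappa[t]=K\E[|r_i[t]-r_i^\star[t]|\mid\F_t]$. The martingale strong law gives $\avg{\kappa[t]}\le K\delta(\epsilon)$. Since $K(p_i-\E[r_i[t]\mid\F_t])\le\kappa[t]$, inequality \eqref{eq:lmi} implies
\begin{align}
\E[V[t+1]\mid\F_t]\le(\rho_i+\kappa[t])V[t]+\tr(P_iC_i).
\label{eq:V}
\end{align}
Without noise, $V[t]/\prod_{l<t}(\rho_i+\kappa[l])$ is a nonnegative supermartingale and hence is almost surely bounded. The inequality of arithmetic and geometric means gives the first claim.

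With noise, let $X[t]=(V[t+1]-V[t])/(V[t]+R)$. These variables have uniformly bounded second moments. Their partial sums are bounded below, because $X[t]\ge\log(V[t+1]+R)-\log(V[t]+R)$. Hence $\avg{-\E[X[t]\mid\F_t]}\le0$. By \eqref{eq:V},
\begin{align*}
\frac{(1-\rho_i)V[t]}{V[t]+R}\le-\E[X[t]\mid\F_t]+\kappa[t]+\frac{\tr(P_iC_i)}{R},
\end{align*}
and averaging gives the second claim.
\end{proof}

\section{Counterexamples}
\label{sec:counter}

We now show why \eqref{eq:claim} had to be corrected. All the examples are synchronous and have bounded, independent arrivals. The first works for every choice of $\epsilon\le1$, $\bar\nu_{ij}$ and $\bar y_{ij}\ge1$.

\begin{proposition}[Bursty Arrivals]
\label{prop:bursty}
Take any system satisfying Assumption \ref{as:slater}. Replace the arrivals of sensor $i$ by i.i.d. variables, independent of the other inputs, that equal $\bar e_i/\alpha$ with probability $\alpha$ and zero otherwise. Then problem \eqref{eq:P} and its multipliers are unchanged, but almost surely
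\begin{align*}
\avg{r_i[t]}\le\alpha(\bar\nu_{ii}/\epsilon+1).
\end{align*}
In particular, \eqref{eq:claim} fails for small $\alpha$.
\end{proposition}
\begin{proof}
Problem \eqref{eq:P} involves the arrivals only through their mean. For large $t$,
\begin{align*}
\epsilon z_i[t]\le\beta_i[t+1]-\beta_i[t]+N_{ii}\,\mathbb I\{e_i[t]>0\}.
\end{align*}
This is an equality when $e_i[t]=0$, and it follows from \eqref{eq:beta} otherwise. Average over time and use $r_i[t]\le z_i[t]$.
\end{proof}

The argument does not depend on the floor $\sigma$, and it also applies to formulas (22) and (29) of \cite{source} as printed. The step size condition in \cite[Lemma 7]{source} does not exclude the example, since it involves only $B$ and the dual function, which are unchanged.

For a concrete case, let $M=1$, $p=1/6$ and $\bar e=1$, with $q[t]$ uniform on $[0,1]$. The point $z=1/2$, $s=1/5$ is strictly feasible. The optimum is $z^\star=q/2$, with $(\phi^\star,\nu^\star,\beta^\star)=(1/6,1,0)$. Take $\epsilon=1$, $\bar\nu=19$ and $\bar y=25$, as in the simulations of \cite{source}, and $\alpha=1/200$. The reception rate is then at most $1/10$.

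Bursty arrivals can also rule out mean square stability at every step size. Take a single scalar plant with $q\le1/2$, $(1-\alpha)A_o^2>1$ and $x[0]\ne0$. If no energy arrives in the first $n$ slots, then $\sum_{t<n}z[t]\le N_{11}/\epsilon$. Since $1-z/2\ge2^{-z}$ on $[0,1]$, the probability that no packet is received in those slots is at least $(1-\alpha)^n2^{-N_{11}/\epsilon}$. Therefore
\begin{align*}
\E x[n]^2\ge2^{-N_{11}/\epsilon}\bigl((1-\alpha)A_o^2\bigr)^nx[0]^2\to\infty.
\end{align*}

Next, we fix the system and let the step size be small. This does not restore \eqref{eq:claim}, and the error term in \eqref{eq:main} cannot be removed.

\begin{proposition}[Small Step Sizes]
\label{prop:small}
Let $M=1$ and $e[t]=1$, and start with a full battery. Both systems below satisfy Assumption \ref{as:slater} and have $\nu^\star=1$.
\begin{enumerate}
\item Let $q[t]=1/2$ and $p=1/8$. For every $\bar\nu\ge1$ and $\epsilon\le\sigma$, we have $r[t]\le p$ in every slot.
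\item Let $q[t]$ be uniform on $[0,1]$ and $p=1/6$. For $\bar\nu=1$, $\bar y\ge4$ and every $\epsilon\le1/2$, we have $\avg{r[t]}\le p(1-\epsilon/96)$ almost surely.
\end{enumerate}
\end{proposition}
\begin{proof}
In both cases $\beta[t]=0$ for all $t$. Write $s=S(\lambda[t])$.

1) The point $z=3/4$, $s=1/4$ is strictly feasible, and $z^\star=1/4$ gives $\nu^\star=1$. On the set $\{\phi\le p,\ \nu\le1\}$ we have $r=p\nu\le p$, so it suffices to show that this set is invariant. There $s\ge\max\{\sigma,\phi\}$, so $\epsilon\log(p/s)\le\epsilon(p-\phi)/\sigma\le p-\phi$. If $\nu\le1/2$, its next value is at most $1$. If $1/2<\nu\le1$, the same holds because $s-p\nu\le p/\nu-p\nu\le1-\nu$.

2) The design problem is the concrete one given after Proposition \ref{prop:bursty}. Put $u[t]=1-\nu[t]\ge-\epsilon$, so that $\E[r[t]\mid\F_t]=p(1-u[t])$. Whenever $u[t]<0$, the slack forces $u[t+1]\ge2\epsilon\ge2|u[t]|$. Up to one boundary term, the negative parts of $u$ therefore sum to at most half the positive parts, and
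\begin{align*}
\sum_{t<T}u[t]\ge\frac13\sum_{t<T}|u[t]|-1.
\end{align*}
We claim that $\E[|u[t]|+|u[t+1]|\mid\F_t]\ge\epsilon/16$. This is clear if $u[t]<0$ or $u[t]>1/2$. Otherwise $\nu[t]\in[1/2,1]$ and $|u[t+1]-u[t]|=\epsilon|s-\nu[t]q[t]^2/2|$. The claim then follows because $s$ is $\F_t$-measurable and $\min_c\E|q^2-c|=1/4$.

By the martingale strong law, the lower time average of $|u[t]|$ is at least $\epsilon/32$. That of $u[t]$ is thus at least $\epsilon/96$. The same law, applied to $r[t]$, completes the proof.
\end{proof}

\section{Conclusions}
\label{sec:concl}

Strict feasibility and a bound on the optimal multipliers do not make the algorithm of \cite{source} meet its reception targets at a fixed step size. Under the assumptions stated here, they do make it follow the optimal stationary policy up to an error that vanishes with the step size. This follows from one telescoping potential and the monotonicity of the Lagrangian minimizer. For small step sizes it gives almost sure stability of the loops in the sense of Corollary \ref{cor:control}, and a margin in the targets gives the strict reception guarantee. We have not determined what happens with a slack of order $1/\epsilon$ when updates are skipped or when a cap is at most twice its optimal multiplier.

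\begin{thebibliography}{99}

\bibitem{gatsis}
K.~Gatsis, A.~Ribeiro, and G.~J. Pappas, ``Random access design for wireless control systems,'' arXiv:1605.00627, 2016.

\bibitem{watkins}
N.~J. Watkins, K.~Gatsis, C.~Nowzari, and G.~J. Pappas, ``Stability of control systems with feedback from energy harvesting sensors,'' arXiv:1712.02847, 2017.

\bibitem{source}
M.~Calvo-Fullana, C.~Ant\'on-Haro, J.~Matamoros, and A.~Ribeiro, ``Random access communication for wireless control systems with energy harvesting sensors,'' arXiv:1801.10141, 2018. Statements and numbering refer to this preprint.

\bibitem{ribeiro}
A.~Ribeiro, ``Ergodic stochastic optimization algorithms for wireless communication and networking,'' \emph{IEEE Trans. Signal Process.}, vol.~58, no.~12, 2010.

\bibitem{bedi}
A.~S. Bedi and K.~Rajawat, ``Asynchronous incremental stochastic dual descent algorithm for network resource allocation,'' arXiv:1702.08290, 2017.

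\bibitem{huang}
L.~Huang and M.~J. Neely, ``Delay reduction via Lagrange multipliers in stochastic network optimization,'' \emph{IEEE Trans. Autom. Control}, vol.~56, no.~4, 2011.

\bibitem{yu}
H.~Yu and M.~J. Neely, ``On the convergence time of dual subgradient methods for strongly convex programs,'' arXiv:1503.06235, 2015.

\bibitem{duchi}
J.~C. Duchi, A.~Agarwal, M.~Johansson, and M.~I. Jordan, ``Ergodic mirror descent,'' \emph{SIAM J. Optim.}, vol.~22, no.~4, 2012.

\bibitem{davis}
D.~Davis and D.~Drusvyatskiy, ``Stochastic model-based minimization of weakly convex functions,'' arXiv:1803.06523, 2018.

\bibitem{shaviv}
D.~Shaviv, P.-M. Nguyen, and A.~\"Ozg\"ur, ``Capacity of the energy harvesting channel with a finite battery,'' arXiv:1506.02024, 2015.

\bibitem{luenberger}
D.~G. Luenberger, \emph{Optimization by Vector Space Methods}. Wiley, 1969.

\bibitem{bertsekas}
D.~P. Bertsekas and J.~N. Tsitsiklis, \emph{Parallel and Distributed Computation: Numerical Methods}. Prentice Hall, 1989.

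\bibitem{hall}
P.~Hall and C.~C. Heyde, \emph{Martingale Limit Theory and Its Application}. Academic Press, 1980.

\end{thebibliography}

\end{document}
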